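# Sharp Dimension-Free Width Rate of the Deep Mixed Residual Method for Dirichlet Problems with $H^4$ Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tai, Yang and Zhu bounded the squared error of the deep mixed residual method on the unit cube, for two-layer ReQU networks of width $m$ with bounded weights and solutions in the Barron space $\mathcal B^4$. Their width term is $m^{-1}$ for the Neumann problem and $m^{-1/2}$ for the Dirichlet problem. For these networks and fixed penalty weights, we improve the Dirichlet term to $m^{-7/8}$ when the source lies in $H^4$, and we show that no larger exponent holds in all dimensions. For $d\ge9$ and infinitely many $m$, we construct a solution of this class for which every global minimizer of the expected loss has squared $H^1$ error at least $m^{-\frac78(1+4/d)}$, up to logarithms. The gap between the two boundary conditions is therefore a property of the method. Without the condition on the source we obtain $m^{-3/4}$, and every fixed solution in $\mathcal B^5$ attains $m^{-1}$.

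## 1. Introduction

Neural network solvers for PDEs usually impose boundary conditions through an $L^2$ penalty, which is easy to sample in high dimension. The deep mixed residual method [4, 10] combines this penalty with a first order system. For the problem $-\Delta u=f$ in $\Omega$, $u=g$ on $\partial\Omega$, it trains a network $\phi$ for $u$ and a network $\boldsymbol\psi$ for $\nabla u$ with the loss
$$
L(\phi,\boldsymbol\psi)=\|\nabla\phi-\boldsymbol\psi\|_{L^2(\Omega)}^2+\lambda_1\|\operatorname{div}\boldsymbol\psi+f\|_{L^2(\Omega)}^2+\lambda_2\|\phi-g\|_{L^2(\partial\Omega)}^2 .
$$

Li, Tai, Yang and Zhu [9] analyzed the method for two-layer networks of width $m$, with $n$ samples and $u\in\mathcal B^4$. They bounded the squared error by $m^{-1}+n^{-1/2}$ for a Neumann problem, but only by $m^{-1/2}+n^{-1/4}$ for the Dirichlet problem. The same square root appears in the recent analysis of the clamped biharmonic problem [1]. One can also build the boundary values into the networks [6], but this changes the method.

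The square root reflects the weakness of the penalty. For the second order residual on smooth domains, Müller and Zeinhofer [13] proved that the loss controls the squared $H^s$ error if and only if $s\le1/2$. They also noted that interpolation with an $H^2$ bound controls the squared $H^1$ error by the power $2/3$ of the loss. Related estimates and examples are in [16, 18, 19]. The negative results in [13, 16] concern functions with small loss, and do not decide whether a *minimizer* has a large error. Lower bounds for best approximation [15] do not decide this either, since the best squared approximation error is $O(m^{-1})$.

**Main contribution.** We study the minimizers themselves, on the cube, in the network classes of [9] and with fixed $\lambda_1,\lambda_2$.

1. For $u\in\mathcal B^4$ and $f\in H^4$, the squared Dirichlet error is $O((m^{-1}+n^{-1/2})^{7/8})$.
2. The width exponent $7/8$ is the largest one valid in all dimensions. For $d\ge9$ and infinitely many $m$, there is a normalized solution of this class, depending on $m$, for which every minimizer of $L$ has squared error at least $m^{-\frac78(1+4/d)}$, up to logarithms. In particular, the Neumann estimate of [9] is false for the Dirichlet problem when $d\ge29$.
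3. For $u\in\mathcal B^5$, the Dirichlet error obeys the Neumann rate $m^{-1}+n^{-1/2}$, with a constant depending on $u$.

If only $u\in\mathcal B^4$ is assumed, our results place the best dimension-free width exponent in $[3/4,7/8]$, and we do not determine it. We make no claim that the dependence on $n$ is optimal.

For the upper bounds we compare a minimizer with its own dilations. An identity of Rellich–Pohozaev type [14] then recovers the energy that the loss does not control. The lower bound comes from a competition for neurons. A harmonic boundary layer of frequency $K$ and amplitude $K^{-4}$ can only be represented by a fixed fraction of all neurons. Omitting it costs $K^{-8}$ in the loss and $K^{-7}$ in the error. We construct a source term for which those neurons are better spent elsewhere, so every minimizer fails to resolve the layer.

Section 2 gives the setting and the main theorems. Section 3 derives the consequences of minimality. Section 4 contains the approximation and quadrature estimates and proves the theorems. Section 5 compares the two boundary conditions.

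## 2. Preliminaries

### 2.1. Deep mixed residual method for the Dirichlet problem

Let $\Omega=(0,1)^d$ and fix $\lambda_1,\lambda_2>0$. Constants in $\lesssim$ and $O(\cdot)$, and generic constants $c,C>0$, depend only on $d,\lambda_1,\lambda_2$. We write $\|\cdot\|_\Omega$ and $\|\cdot\|_{\partial\Omega}$ for $L^2$ norms. For a pair $z=(\phi,\boldsymbol\psi)$, put
$$
Az=\big(\nabla\phi-\boldsymbol\psi,\ \sqrt{\lambda_1}\operatorname{div}\boldsymbol\psi,\ \sqrt{\lambda_2}\,\phi|_{\partial\Omega}\big)\in L^2(\Omega)^d\times L^2(\Omega)\times L^2(\partial\Omega).
$$
The inner product and norm of this space are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. With $z_v=(v,\nabla v)$, we have
$$
L(z)=\|A(z-z_u)\|^2,\qquad \|Az\|\lesssim\|\phi\|_{H^1}+\|\boldsymbol\psi\|_{H^1}. \tag{2.1}
$$

Let $\langle\cdot,\cdot\rangle_n$ be the Monte Carlo quadrature of $\langle\cdot,\cdot\rangle$ with $n$ independent uniform points in $\Omega$ and $\bar n\ge n/d^2$ on $\partial\Omega$. The empirical loss is $L_n(z)=\|A(z-z_u)\|_n^2$. (The factor $|\partial\Omega|$ is omitted in [9], which only rescales $\lambda_2$.) We allow $n=\infty$, meaning $L_n=L$. The error is
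$$
\operatorname{Err}(z)=\|\phi-u\|_{H^1}^2+\|\boldsymbol\psi-\nabla u\|_{H_{\rm div}}^2 .
$$

### 2.2. Barron space and two-layer networks

The Barron norm of a real function $v$ on $\Omega$ is
$$
\|v\|_{\mathcal B^s}=\inf\Big\{\int(1+|\omega|_1)^s\,d|F|(\omega):\ v(x)=\int e^{i\omega\cdot x}\,dF(\omega)\text{ on }\Omega\Big\},
$$
where $F$ ranges over complex measures. Requiring $F$ to have a density, as in [9], gives the same norm, by multiplication with slowly varying cutoffs.

The derivatives of $v$ of order at most $s$ are continuous and bounded by $\|v\|_{\mathcal B^s}$, and $\|\partial_jv\|_{\mathcal B^s}\le\|v\|_{\mathcal B^{s+1}}$. The space $\mathcal B^s$ contains $C^\infty(\overline\Omega)$, and it is an algebra because the weight is submultiplicative.

Let $\sigma(t)=\max\{t,0\}^2$ and
$$
V^m(B)=\Big\{c+\frac1m\sum_{i=1}^ma_i\sigma(w_i\cdot x+b_i):\ |c|\le2B,\ |a_i|\le8B,\ |w_i|_2\le1,\ |b_i|\le1\Big\}.
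$$
Write $u_0=u$, $u_j=\partial_ju$ for $1\le j\le d$, and $B_j=\|u_j\|_{\mathcal B^3}$. The trial set is
$$
\mathcal Z_m=V^m(B_0)\times V^m(B_1)\times\dots\times V^m(B_d).
$$
This is the class $V^m_u\times W^m_{\nabla u}$ of [9]. We read the bound on its inner weight matrices row by row, as the componentwise argument in [9, Section 4.1] does. Minimizers exist by compactness.

The set $\mathcal Z_m$ consists exactly of the averages of $m$ elements of $\mathcal Z_1$. Let $\mathcal C$ be the set of averages of elements of $\mathcal Z_1$ with respect to arbitrary probability measures on the parameters. It is convex and symmetric. The following representation is standard [8], and Appendix A checks the constant.

**Lemma 2.1.** *If $v\in\mathcal B^3$, then $v(x)=v(0)+\int\sigma(w\cdot x+b)\,d\mu(w,b)$ on $\overline\Omega$, for a signed measure $\mu$ on $\{|w|_2\le1,\ |b|\le1\}$ of total variation at most $2\|v\|_{\mathcal B^3}$.*

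Applying it to each component of $z=(z_0,\dots,z_d)$ gives
$$
\|z_j\|_{\mathcal B^3}\le B_j\ \text{ for all }j\quad\Longrightarrow\quad 2z\in\mathcal C. \tag{2.2}
$$
In particular, $2z_u\in\mathcal C$.

### 2.3. Main results

**Theorem 2.2.** *Let $u\in\mathcal B^4$, $m\ge1$ and $1\le n\le\infty$. Let $\hat z$ be any minimizer of $L_n$ over $\mathcal Z_m$.*

*(i) If $f\in H^k(\Omega)$ with $k\in\{2,3,4\}$, then*
$$
\mathbb E\operatorname{Err}(\hat z)\lesssim\big(\|u\|_{\mathcal B^4}+\|f\|_{H^k}\big)^2\Big(\frac1m+\frac1{\sqrt n}\Big)^{1-\frac1{2k}} .
$$

*(ii) If $0\ne u\in\mathcal B^5$ and $\rho(u)=\max_{j:\,B_j>0}\|u_j\|_{\mathcal B^4}/B_j$, then*
$$
\mathbb E\operatorname{Err}(\hat z)\lesssim\rho(u)\,\|u\|_{\mathcal B^4}^2\Big(\frac1m+\frac1{\sqrt n}\Big).
$$

Since $\|f\|_{H^2}\lesssim\|u\|_{\mathcal B^4}$, the exponent $3/4$ needs no extra assumption. The case $k=4$ gives $7/8$.

**Theorem 2.3.** *Let $d\ge9$. There are a constant $C$ and infinitely many widths $m$ for which the following holds, with $\eta_m=m^{-1-4/d}(\log m)^{-C}$. There is a real analytic solution $u$, depending on $m$, with $\|u\|_{\mathcal B^4}+\|f\|_{H^4}\le1$, such that every $z=(\phi,\boldsymbol\psi)\in\mathcal Z_m$ with $L(z)\le\min_{\mathcal Z_m}L+\eta_m$ satisfies*
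$$
\|\nabla\phi-\nabla u\|_\Omega^2\ge\eta_m^{7/8}\qquad\text{and}\qquad\|\boldsymbol\psi-\nabla u\|_\Omega^2\ge\eta_m^{7/8}. \tag{2.3}
$$
*If $n\ge m^3$, then (2.3) holds for every minimizer of $L_n$, with probability tending to one as $m\to\infty$.*

Letting $d$ grow gives the sharp exponent.

**Corollary 2.4.** *Consider the estimate $\operatorname{Err}(\hat z)\lesssim(\|u\|_{\mathcal B^4}+\|f\|_{H^4})^2\,m^{-\gamma}$ for minimizers $\hat z$ of $L$ over $\mathcal Z_m$. It holds for all $d$, $m$ and $u$ if and only if $\gamma\le7/8$.*

## 3. Error analysis for the minimizers

In this section $\|u\|_{\mathcal B^4}\le1$, so all $B_j\le1$. Let $x_c$ be the center of $\Omega$. For $\tau\ge0$, define
$$
T_\tau x=x_c+e^{-\tau}(x-x_c),\qquad D_\tau(\phi,\boldsymbol\psi)=(\phi\circ T_\tau,\ e^{-\tau}\boldsymbol\psi\circ T_\tau),\qquad X=(x-x_c)\cdot\nabla .
$$
Let $\dot Az$ be the pointwise right derivative of $AD_\tau z$ at $\tau=0$. It exists at every point for $z_u$ and for networks, which are piecewise polynomial, and it is linear in $z$.

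The quadrature error enters through
$$
\Xi=\sup_{y,y'\in\mathcal Z_1}\max\Big\{\big|\langle Ay,Ay'\rangle_n-\langle Ay,Ay'\rangle\big|,\ \big|\langle Ay,\dot Ay'\rangle_n-\langle Ay,\dot Ay'\rangle\big|\Big\}.
$$
By averaging, $\Xi$ also bounds the first difference for $y,y'\in\mathcal C$, and the second for $y\in\mathcal C$ and $y'\in\mathcal Z_m$.

Fix a minimizer $\hat z$ of $L_n$, and put
$$
\mathbf e=\hat z-z_u,\qquad \varepsilon=\frac1m+\Xi,\qquad q(z)=\langle A\mathbf e,Az\rangle,\qquad J(\tau)=q(D_\tau z_u).
$$
Note that $\varepsilon\lesssim1$.

**Theorem 3.1.** *We have $\sup_{0\le\tau\le1}|J(\tau)|\lesssim\varepsilon$ and $\operatorname{Err}(\hat z)\lesssim\varepsilon+|J'(0)|$.*

We need two lemmas. The first says that the residual has inner product $O(\varepsilon)$ with every network, although its norm is only $O(\sqrt\varepsilon)$. It is a variant of the argument of Jones and Barron [7, 2].

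**Lemma 3.2.** *Let $Q=\sup_{z\in\mathcal C}|q(z)|$. Then $L(\hat z)+Q\lesssim\varepsilon$.*

*Proof.* Write $\hat z=\frac1m\sum_iy_i$ with $y_i\in\mathcal Z_1$. For $y\in\mathcal Z_1$, the pair $\hat z+\frac1m(y-y_i)$ lies in $\mathcal Z_m$. Minimality gives
$$
\langle A\mathbf e,A(y_i-y)\rangle_n\le\frac1{2m}\|A(y-y_i)\|_n^2\lesssim\frac1m .
$$
Average over $i$ and pass to the exact inner product. This gives $q(\hat z)\le q(y)+C\varepsilon$ for all $y\in\mathcal Z_1$, and hence $q(\hat z)\le-Q+C\varepsilon$ by symmetry. By (2.2), $|q(z_u)|\le Q/2$. Therefore
$$
L(\hat z)=q(\hat z)-q(z_u)\le-Q/2+C\varepsilon.\qquad\square
$$

The second lemma shows that the derivative of the loss under dilation controls the missing energy.

**Lemma 3.3.** *For every pair $y=(v,\mathbf p)$ with components in $C^{1,1}(\overline\Omega)$,*
$$
c\big(\|v\|_{H^1}^2+\|\mathbf p\|_{H_{\rm div}}^2\big)\le C\|Ay\|^2-\langle Ay,\dot Ay\rangle .
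$$

*Proof.* The functions $\mathbf r=\nabla v-\mathbf p$ and $s=\operatorname{div}\mathbf p$ are Lipschitz, and
$$
AD_\tau y=\big(e^{-\tau}\mathbf r\circ T_\tau,\ \sqrt{\lambda_1}e^{-2\tau}s\circ T_\tau,\ \sqrt{\lambda_2}\,v\circ T_\tau\big).
$$
Hence
$$
-\langle Ay,\dot Ay\rangle=\int_\Omega\mathbf r\cdot(\mathbf r+X\mathbf r)+\lambda_1\int_\Omega s(2s+Xs)+\lambda_2\int_{\partial\Omega}vXv .
$$
The outer normal satisfies $(x-x_c)\cdot\mathbf n=1/2$. So every Lipschitz function $a$ obeys
$$
\int_\Omega aXa=\frac14\|a\|_{\partial\Omega}^2-\frac d2\|a\|_\Omega^2. \tag{3.1}
$$
On a face $S$ we have $Xv=\frac12\partial_{\mathbf n}v+X_Sv$, where $X_S$ is the operator $X$ of the $(d-1)$-dimensional cube $S$. Applying (3.1) on each face gives
$$
\int_{\partial\Omega}vXv\ge\frac12\int_{\partial\Omega}v\,\partial_{\mathbf n}v-\frac{d-1}2\|v\|_{\partial\Omega}^2 .
$$
Since $\nabla v=\mathbf p+\mathbf r$, the divergence theorem yields
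$$
\int_{\partial\Omega}v\,\partial_{\mathbf n}v=\|\nabla v\|_\Omega^2-\int_\Omega\nabla v\cdot\mathbf r+\int_\Omega vs+\int_{\partial\Omega}v\,\mathbf r\cdot\mathbf n .
$$
Combining these relations with (3.1) for $\mathbf r$ and $s$, we obtain
$$
C\|Ay\|^2-\langle Ay,\dot Ay\rangle\ge\frac14\|\mathbf r\|_{\partial\Omega}^2+\frac{\lambda_2}2\Big(\|\nabla v\|_\Omega^2-\|\nabla v\|_\Omega\|\mathbf r\|_\Omega-\|v\|_\Omega\|s\|_\Omega-\|v\|_{\partial\Omega}\|\mathbf r\|_{\partial\Omega}\Big).
$$
The trace of $\mathbf r$ is absorbed by the first term on the right, because
$$
\frac{\lambda_2}2\|v\|_{\partial\Omega}\|\mathbf r\|_{\partial\Omega}\le\frac14\|\mathbf r\|_{\partial\Omega}^2+\frac{\lambda_2^2}4\|v\|_{\partial\Omega}^2 .
$$
Young's inequality and the Friedrichs inequality $\|v\|_\Omega\lesssim\|\nabla v\|_\Omega+\|v\|_{\partial\Omega}$ now give the bound for $v$. The bound for $\mathbf p$ follows from $\mathbf p=\nabla v-\mathbf r$ and $\operatorname{div}\mathbf p=s$. $\square$

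*Proof of Theorem 3.1.* By homogeneity, $e^{-\sqrt d\tau}\sigma(w\cdot T_\tau x+b)=\sigma(w'\cdot x+b')$, where
$$
w'=e^{-\sqrt d\tau/2-\tau}w,\qquad b'=e^{-\sqrt d\tau/2}\big(b+(1-e^{-\tau})\,w\cdot x_c\big).
$$
If $|w|_2,|b|\le1$, then $|w'|_2\le1$ and $|b'|\le e^{-\sqrt d\tau/2}(1+\sqrt d\tau/2)\le1$. Thus $e^{-\sqrt d\tau}D_\tau$ maps $\mathcal Z_m$ into $\mathcal Z_m$ and $\mathcal C$ into $\mathcal C$. The bound on $J$ follows from Lemma 3.2.

The function $\tau\mapsto L_n(e^{-\sqrt d\tau}D_\tau\hat z)$ on $[0,\infty)$ is minimal at $0$. Taking the right derivative gives $\langle A\mathbf e,\dot A\hat z-\sqrt d\,A\hat z\rangle_n\ge0$. Consequently,
$$
\langle A\mathbf e,\dot A\hat z\rangle\ge-\sqrt d\,Q-C\Xi\ge-C\varepsilon .
$$
It follows that
$$
-\langle A\mathbf e,\dot A\mathbf e\rangle=-\langle A\mathbf e,\dot A\hat z\rangle+J'(0)\le C\varepsilon+|J'(0)| .
$$
Apply Lemma 3.3 to $\mathbf e$ and use $\|A\mathbf e\|^2=L(\hat z)\lesssim\varepsilon$. $\square$

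## 4. Estimation of the approximation and quadrature errors

### 4.1. Compression of networks

For $\theta=(w,b)$ in the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, write $\sigma_\theta(x)=\sigma(w\cdot x+b)$. The constant $1$ is $\sigma_{(0,1)}$. The *weight* of a finite sum $\sum_i\alpha_i\sigma_{\theta_i}$ is $\sum_i|\alpha_i|$.

Let $\Sigma(M,\Gamma)$ be the set of sums with at most $M$ terms and weight at most $\Gamma$. Let $\mathcal K(\Gamma)$ be the closure of $\bigcup_M\Sigma(M,\Gamma)$ in $H^1(\Omega)$. This is also its closure in $L^2(\Omega)$, since the union is bounded in $H^2(\Omega)$. Lemma 2.1 gives $v\in\mathcal K(5\|v\|_{\mathcal B^3})$.

Every element of $V^m(B)$ has the form
$$
c+\sum_{i=1}^m\alpha_i\sigma_{\theta_i},\qquad|c|\le2B,\quad|\alpha_i|\le16B/m. \tag{4.1}
$$
Conversely, splitting the $i$th term of a sum into $\lceil m|\alpha_i|/(8B)\rceil$ equal parts shows that
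$$
c+\Sigma(M,\Gamma)\subset V^m(B)\qquad\text{if }\ |c|\le2B\ \text{ and }\ M+\frac{m\Gamma}{8B}\le m. \tag{4.2}
$$

Coordinate indices are taken modulo $d$. For $0<\delta\le1$, let $\Theta_\delta$ be the set of parameters whose direction is close to a plane of two consecutive coordinates:
$$
\Theta_\delta=\bigcup_{j=1}^d\big\{(w,b)\in\mathbb S^d:\ |w_l|\le\delta\text{ for all }l\notin\{j,j+1\}\big\}.
$$

**Lemma 4.1.** *(a) If $v\in\mathcal K(\Gamma)$ and $M\ge C$, there is $v'\in\Sigma(M,\Gamma)$ with $\|v-v'\|_{H^1}^2\lesssim\Gamma^2M^{-1-3/d}$.*

*(b) Suppose that $v$ is an $H^1$ limit of sums of weight at most $\Gamma$ with all parameters in $\Theta_\delta$. If $M\ge C\delta^{-2}$, there is $v'\in\Sigma(M,\Gamma)$ with $\|v-v'\|_{H^1}^2\lesssim\Gamma^2\delta^3/M$.*

Part (a) is the rate of Siegel and Xu [15]. Appendix B proves both parts by stratified sampling with moment matching, a method that goes back to [3, 11].

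### 4.2. A source term that is sensitive to the width

Let $d\ge9$, let $\kappa$ be a large integer, and put
$$
N=\kappa^d,\qquad\ell=\log\kappa,\qquad E=\kappa^{-d-3}.
$$
For signs $s_{\mathbf k}=\pm1$, define
$$
U(x)=\kappa^{-d-7/2}\sum_{\mathbf k\in\{\kappa+1,\dots,2\kappa\}^d}s_{\mathbf k}\cos(2\pi\mathbf k\cdot x).
$$
For each fixed $s\ge0$, the triangle inequality and orthogonality give
$$
\|U\|_{\mathcal B^s}\lesssim\kappa^{s-7/2},\qquad\|U\|_{H^s}\lesssim\kappa^{s-(d+7)/2}. \tag{4.3}
$$
By periodicity, the second bound holds on any fixed ball.

We consider a relaxed problem for $U$, in which only the width of $\boldsymbol\psi$ is limited:
$$
G(M,R)=\inf\big\{\|A(z-z_U)\|^2:\ \phi\in\mathcal K(R/\kappa),\ \psi_1,\dots,\psi_d\in\Sigma(M,R)\big\}.
$$
Taking $z=0$ shows that $G(M,R)\lesssim E$. The next lemma finds a width at which losing neurons cannot be compensated by larger weights.

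**Lemma 4.2.** *Fix $\beta\in(0,1)$ and $\Lambda\ge1$. For all large $\kappa$, there are signs $s_{\mathbf k}$ and numbers $M,R$ with*
$$
N/\ell\lesssim M\lesssim N,\qquad\kappa^{1/2}\ell\le R\le\kappa^{1/2}\ell^{C(\beta,\Lambda)},
$$
*such that*
$$
G\big((1-\beta)M,\Lambda R\big)\ge G(M,R)+E/\ell. \tag{4.4}
$$

*Proof.* We first bound $G$ from above for wide networks. By [12, Theorem 1], the space $H^{(d+5)/2}$ on the unit ball embeds continuously into the variation space of ReQU neurons. After an affine change of variables, this says that $v\in\mathcal K(C\|v\|_{H^{(d+5)/2}})$, where the norm is taken on a ball containing $\Omega$.

By (4.3), we thus have $U\in\mathcal K(C/\kappa)$ and $\partial_jU\in\mathcal K(C)$. Take $\phi=U$ and apply Lemma 4.1(a) to each $\partial_jU$. Since $N^{-1-3/d}=E$, there is a constant $C_1$ with
$$
G(C_1N,\kappa^{1/2}\ell)\le\lambda_1E/10 \tag{4.5}
$$
for every choice of signs.

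Next we bound $G$ from below for narrow networks, by counting. In the orthonormal system $\sqrt2\cos(2\pi\mathbf k\cdot x)$, the function $\Delta U$ has coefficients $-s_{\mathbf k}\gamma_{\mathbf k}$ with $\gamma_{\mathbf k}^2\ge E/N$. Fix $y\in L^2(\Omega)$. For each $\mathbf k$, at least one of the two signs contributes at least $E/N$ to $\|y-\Delta U\|_\Omega^2$. For independent uniform signs, Hoeffding's inequality therefore gives
$$
\mathbb P\big(\|y-\Delta U\|_\Omega^2<E/4\big)\le e^{-N/8}.
$$

For $1\le M\le N$, consider the set $\{\operatorname{div}\boldsymbol\psi:\psi_j\in\Sigma(M,\kappa)\}$. Discretizing all parameters at scale $\kappa^{-3d}$ gives an $L^2$ net of radius $O(\kappa^{1-2d})=o(\sqrt E)$ with at most $e^{CM\ell}$ points. Take $M=c_1N/\ell$ with $c_1$ small. A union bound provides signs for which every net point has squared distance at least $E/4$ from $\Delta U$. For these signs,
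$$
G(M,R)\ge\lambda_1E/5\qquad\text{whenever }M\le c_1N/\ell\text{ and }R\le\kappa. \tag{4.6}
$$

Finally, put $M_i=(1-\beta)^iC_1N$ and $R_i=\Lambda^i\kappa^{1/2}\ell$. Let $I$ be the first index with $M_I\le c_1N/\ell$. For large $\kappa$ we have $I\le C(\beta)\log\ell$, so $R_I\le\kappa^{1/2}\ell^{C(\beta,\Lambda)}\le\kappa$. By (4.5) and (4.6), some $i<I$ satisfies
$$
G(M_{i+1},R_{i+1})-G(M_i,R_i)\ge\frac{\lambda_1E}{10I}\ge\frac E\ell .
$$
Take $(M,R)=(M_i,R_i)$. $\square$

### 4.3. A boundary layer that occupies many neurons

For $K\ge1$, define the harmonic function
$$
h=\sum_{j=1}^dh_j,\qquad h_j(x)=K^{-4}e^{-Kx_{j+1}}\cos(Kx_j).
$$
The function $e^{-t}$ on $[0,\infty)$ extends to a Schwartz function on $\mathbb R$. Scaling gives $\|h_j\|_{\mathcal B^s}\lesssim K^{s-4}$, also when $h_j$ is regarded as a function of two variables. Hence
$$
\|h\|_{\mathcal B^4}\lesssim1,\qquad\|h\|_{\mathcal B^3}\lesssim K^{-1},\qquad\|Az_h\|=\sqrt{\lambda_2}\,\|h\|_{\partial\Omega}\lesssim K^{-4}. \tag{4.7}
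$$
By Lemma 2.1 in dimension two, each $\partial_jh$ is an $H^1$ limit of sums of weight $O(1)$ with parameters in $\Theta_\delta$, for every $\delta$.

**Lemma 4.3.** *Given $\bar B>0$, there are $\beta\in(0,1/8)$, $c_2>0$ and $K_0$, depending only on $d$ and $\bar B$, with the following property. Let $K\delta\ge K_0$, and let $v$ have the form (4.1) with $B\le\bar B$. If $\|v-\partial_jh\|_\Omega\le2c_2K^{-7/2}$ for some $j$, then $\theta_i\in\Theta_\delta$ for at least $4\beta m$ indices $i$.*

*Proof.* By symmetry, take $j=1$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and set
$$
Z(x)=K^{-4}\sin(Kx_1)\,\chi(Kx_2)\prod_{l\ne2}\chi(x_l),\qquad\zeta=\partial_1^4Z .
$$
Then
$$
\zeta=\chi(Kx_2)\Big(\sin(Kx_1)\prod_{l\ne2}\chi(x_l)+O(K^{-1})\Big),\qquad\|\zeta\|_\Omega\lesssim K^{-1/2}.
$$
On the support of $\zeta$, the function $\partial_1h$ equals $-K^{-3}e^{-Kx_2}\sin(Kx_1)$ up to an exponentially small term. Thus $|\int\zeta\,\partial_1h|\gtrsim K^{-4}$ for large $K$. If $c_2$ is small, the hypothesis and the Cauchy–Schwarz inequality imply
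$$
\Big|\int_\Omega v\zeta\Big|\gtrsim K^{-4}. \tag{4.8}
$$

We now estimate the contribution of one neuron. On each line parallel to the first axis, $\partial_1^3\sigma_\theta$ is zero or a point mass of size $2w_1^2\le2$. So every $Y\in C_c^\infty(\Omega)$ supported in $\{x_2\le1/K\}$ satisfies
$$
\Big|\int_\Omega\sigma_\theta\,\partial_1^3Y\Big|\le\frac2K\|Y\|_\infty .
$$
Taking $Y=\partial_1Z$ gives $|\int\sigma_\theta\zeta|\lesssim K^{-4}$ for all $\theta$.

If $\theta\notin\Theta_\delta$, then $|w_l|>\delta$ for some $l\ge3$. We use $w_l\partial_1\sigma_\theta=w_1\partial_l\sigma_\theta$, integrate by parts, and take $Y=\partial_lZ$:
$$
\Big|\int_\Omega\sigma_\theta\zeta\Big|=\Big|\frac{w_1}{w_l}\int_\Omega\sigma_\theta\,\partial_1^3\partial_lZ\Big|\lesssim\frac{K^{-5}}\delta .
$$

Let $m'$ be the number of indices with $\theta_i\in\Theta_\delta$. Since $\int\zeta=0$, the bounds (4.1) and (4.8) give
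$$
1\lesssim\bar B\Big(\frac{m'}m+\frac1{K\delta}\Big).
$$
The claim follows when $K_0$ is large. $\square$

### 4.4. Quadrature error

**Lemma 4.4.** *If $\|u\|_{\mathcal B^4}\le1$, then $\mathbb E\,\Xi\lesssim n^{-1/2}$.*

*Proof.* The interior and boundary integrands in the definition of $\Xi$ are uniformly bounded. Each is computed from the point and the parameters of $y,y'$ by arithmetic operations and comparisons. The number of parameters and the number of operations depend only on $d$. By [5], their subgraphs form classes of VC dimension at most $C(d)$. For a uniformly bounded class of this kind, the expected uniform deviation of an average of $n$ independent samples is $O(n^{-1/2})$ [17, Theorems 2.6.7 and 2.14.1]. Apply this in $\Omega$ and on $\partial\Omega$, using $\bar n\ge n/d^2$. $\square$

### 4.5. Proof of the main theorems

Multiplying $u$ by a constant multiplies $\mathcal Z_m$ and all minimizers by that constant. We may therefore normalize $u$.

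*Proof of Theorem 2.2.* (i) Assume $\|u\|_{\mathcal B^4}+\|f\|_{H^k}=1$. We have
$$
AD_\tau z_u=\big(0,\ -\sqrt{\lambda_1}\,e^{-2\tau}f\circ T_\tau,\ \sqrt{\lambda_2}\,u\circ T_\tau\big).
$$
Since $f\in H^k(\Omega)$ and $u\in C^4(\overline\Omega)$, this is a $C^k$ curve in the product $L^2$ space, with $k$th derivative $O(1)$ on $[0,1]$. Lemma 3.2 gives $\|J^{(k)}\|_\infty\lesssim\|A\mathbf e\|\lesssim\sqrt\varepsilon$ on that interval.

We use the Landau–Kolmogorov inequality
$$
|J'(0)|\lesssim a^{-1}\|J\|_\infty+a^{k-1}\|J^{(k)}\|_\infty,\qquad0<a\le1 .
$$
It follows from Taylor's formula on $[0,a]$ and the equivalence of norms on polynomials of degree less than $k$. With $a=\min\{1,\varepsilon^{1/(2k)}\}$, Theorem 3.1 yields $\operatorname{Err}(\hat z)\lesssim\varepsilon^{1-1/(2k)}$. Jensen's inequality and Lemma 4.4 complete the proof.

(ii) Assume $\|u\|_{\mathcal B^4}=1$. We have $J'(0)=-q(y)$, where $y=(Xu,\nabla u+X\nabla u)$. Since $\mathcal B^3$ is an algebra,
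$$
\|y_j\|_{\mathcal B^3}\lesssim\|u_j\|_{\mathcal B^4}\le\rho(u)B_j,\qquad 0\le j\le d .
$$
By (2.2) and Lemma 3.2, $|J'(0)|\lesssim\rho(u)\varepsilon$. Since $\rho(u)\ge1$, Theorem 3.1 and Lemma 4.4 give the claim. $\square$

*Proof of Theorem 2.3.* Throughout, $\kappa$ is sufficiently large.

**Step 1: the solution and the width.** By (4.7), we can fix $\bar B$ with $\|h\|_{\mathcal B^4}+1\le\bar B$ for all $K\ge1$. Take $\beta$ and $c_2$ from Lemma 4.3. Set $\Lambda=C_3/\beta$, where $C_3\ge1$ is the constant in Step 3, which depends only on $d$. Take $U,M,R$ from Lemma 4.2, and define
$$
t=\frac\beta R,\qquad K^{-4}=\frac{t\sqrt E}{\ell^2},\qquad\delta=\kappa^{-3/2},\qquad m=\lceil(1+\beta)M\rceil,
$$
$$
u=\kappa^{-1}+tU+h .
$$
The bounds on $R$ give
$$
\kappa^{-d-4}\ell^{-C}\le K^{-8}\le\kappa^{-d-4}. \tag{4.9}
$$
Since $d\ge9$, we have $K\ge\kappa^{13/8}$, and so $K\delta\to\infty$.

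By (4.3), $\|tU\|_{\mathcal B^4}\lesssim1/\ell$ and $\|tU\|_{\mathcal B^3}\lesssim1/(\kappa\ell)$. Also $\|f\|_{H^4}=t\|\Delta U\|_{H^4}=o(1)$. Thus $\|u\|_{\mathcal B^4}+\|f\|_{H^4}\le\bar B$. Using (4.7) and $B_j\ge|\partial_j^4u(0)|=2+o(1)$, we get
$$
B_0=\frac{1+o(1)}\kappa,\qquad1\le B_j\le\bar B\quad(1\le j\le d). \tag{4.10}
$$

**Step 2: networks that omit $h$.** Let $(\phi,\boldsymbol\psi)$ be admissible for $G(M,R)$. Then $t\psi_j\in\Sigma(M,\beta)$ and $t\phi\in\mathcal K(\beta/\kappa)$. Lemma 4.1(a) and (4.9) provide $\tilde\phi\in\Sigma(M,\beta/\kappa)$ with
$$
\|\tilde\phi-t\phi\|_{H^1}^2\lesssim\kappa^{-2}M^{-1-3/d}\lesssim\kappa^{-d-5}\ell^2\le K^{-8}.
$$
Since $M\le(1-\beta/2)m$, relations (4.2) and (4.10) show that $\tilde z=(\kappa^{-1}+\tilde\phi,\ t\boldsymbol\psi)$ lies in $\mathcal Z_m$. Moreover,
$$
\tilde z-z_u=t\big((\phi,\boldsymbol\psi)-z_U\big)+(\tilde\phi-t\phi,0)-z_h .
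$$
Apply (2.1) and (4.7), and take the infimum over $(\phi,\boldsymbol\psi)$. This gives $\min_{\mathcal Z_m}\sqrt L\le t\sqrt{G(M,R)}+CK^{-4}$. Because $G\lesssim E$, squaring yields
$$
\min_{\mathcal Z_m}L\le t^2G(M,R)+Ct^2E/\ell^2. \tag{4.11}
$$

**Step 3: networks that resolve $h$.** Suppose that $z=(\phi,\boldsymbol\psi)\in\mathcal Z_m$ satisfies
$$
\|\boldsymbol\psi-\nabla u\|_\Omega\le c_2K^{-7/2}. \tag{4.12}
$$
We have $\|t\nabla U\|_\Omega\lesssim t\sqrt E/\kappa=o(K^{-4})$. So Lemma 4.3 applies to every $\psi_j$, and at least $4\beta m$ of its neurons have parameters in $\Theta_\delta$.

Let $v_j$ be the sum of these neurons minus $\partial_jh$. It is an $H^1$ limit of sums of weight $O(1)$ with parameters in $\Theta_\delta$. Since $\delta^{-2}=\kappa^3=o(M)$, Lemma 4.1(b) replaces $v_j$ by a sum of at most $\beta M$ neurons with the same weight bound. The squared $H^1$ error is
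$$
O(\delta^3/M)=O(\kappa^{-d-9/2}\ell)=O(K^{-8}).
$$

Add the other neurons of $\psi_j$ and its constant term. The resulting function $\psi_j'$ satisfies $\|\psi_j'-(\psi_j-\partial_jh)\|_{H^1}\lesssim K^{-4}$. Its number of neurons is at most
$$
(1-4\beta)m+1+\beta M\le(1-2\beta)M+2\le(1-\beta)M .
$$
Put $\phi'=\phi-h-\kappa^{-1}$. By (4.1), (4.7) and (4.10),
$$
\psi_j'\in\Sigma\big((1-\beta)M,\,C_3\big),\qquad\phi'\in\mathcal K(C_3/\kappa).
$$
Here $C_3$ involves only $\bar B$ and the Barron bounds for the $h_j$, so it depends only on $d$.

Since $C_3/t=\Lambda R$, the pair $(\phi',\boldsymbol\psi')/t$ is admissible for $G((1-\beta)M,\Lambda R)$. Also, $(\phi',\boldsymbol\psi')-tz_U$ differs from $z-z_u$ by $O(K^{-4})$ in $H^1$. Therefore
$$
t\sqrt{G((1-\beta)M,\Lambda R)}\le\sqrt{L(z)}+CK^{-4}.
$$
Using $G\lesssim E$, and then (4.4) and (4.11), we conclude that
$$
L(z)\ge t^2G\big((1-\beta)M,\Lambda R\big)-\frac{Ct^2E}{\ell^2}>\min_{\mathcal Z_m}L+\frac{t^2E}{2\ell}. \tag{4.13}
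$$

**Step 4: conclusion.** Let $z\in\mathcal Z_m$ satisfy $L(z)\le\min_{\mathcal Z_m}L+K^{-8}$. Since $K^{-8}=t^2E/\ell^4$, inequality (4.13) fails. Hence (4.12) fails, which means
$$
\|\boldsymbol\psi-\nabla u\|_\Omega>c_2K^{-7/2}.
$$
By (4.11), $\|\nabla\phi-\boldsymbol\psi\|_\Omega^2\le L(z)\lesssim\ell^4K^{-8}=o(K^{-7})$. So we also have $\|\nabla\phi-\nabla u\|_\Omega\ge\frac12c_2K^{-7/2}$.

The width satisfies $\kappa^d/\ell\lesssim m\lesssim\kappa^d$. Thus $m\to\infty$ as $\kappa\to\infty$, and (4.9) gives $K^{-8}\ge m^{-1-4/d}(\log m)^{-C}$. Dividing $u$ by $\bar B$ and enlarging $C$ proves (2.3).

Finally, every minimizer $\hat z$ of $L_n$ satisfies
$$
L(\hat z)-\min_{\mathcal Z_m}L\le2\sup_{\mathcal Z_m}|L-L_n|\le8\Xi .
$$
For $n\ge m^3$, Lemma 4.4 gives $\mathbb P(8\Xi>\eta_m)\lesssim m^{-3/2}/\eta_m$. This tends to zero because $4/d<1/2$. $\square$

## 5. Comparison with the Neumann problem

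Let $\|u\|_{\mathcal B^4}\le1$. Since $u_j\in\mathcal K(5B_j)$, Lemma 4.1(a) and (4.2) with $M=3m/8$ show that $\mathcal Z_m$ contains a pair with squared $H^1$ error $O(m^{-1-3/d})$ in every component. By [9, Section 3.1], the minimizers of the expected Neumann loss for $-\Delta+1$ with solution $u$ then satisfy $\operatorname{Err}\lesssim m^{-1-3/d}$.

For the solutions and widths in Theorem 2.3, every Dirichlet minimizer exceeds this bound by a factor of at least $m^{1/8-1/(2d)}$, up to logarithms. So for every $d\ge9$ the Dirichlet minimizers are not quasi-optimal, even with exact integration and exact optimization.

For $d\ge29$ we have $\frac78(1+\frac4d)<1$, so they also miss the rate $m^{-1}$. These solutions are analytic, and hence the factor $\rho(u)$ in Theorem 2.2(ii) cannot be removed in those dimensions.

## Appendix A. Proof of Lemma 2.1

Assume $v\ne0$, and choose a representing measure $F$ with $\int(1+|\omega|_1)^3\,d|F|\le2\|v\|_{\mathcal B^3}$. Taking real parts gives
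$$
v(x)=\int\cos(\omega\cdot x+\vartheta(\omega))\,d|F|(\omega)
$$
for a phase $\vartheta$. For $\omega\ne0$, put $w=\omega/|\omega|_1$ and $p(s)=\cos(|\omega|_1s+\vartheta(\omega))$. Then $|w|_2\le1$, and $s=w\cdot x$ lies in $[-1,1]$ for $x\in\overline\Omega$. On this interval, Taylor's formula reads
$$
\begin{aligned}
p(s)-p(0)={}&\frac{p'(0)}4\big(\sigma(1+s)-\sigma(1-s)\big)+\frac{p''(0)}2\big(\sigma(s)+\sigma(-s)\big)\\
&+\frac12\int_0^1\big(p'''(b)\,\sigma(s-b)-p'''(-b)\,\sigma(-s-b)\big)\,db .
\end{aligned}
$$
The coefficients have total variation at most $\frac12|\omega|_1+|\omega|_1^2+|\omega|_1^3\le(1+|\omega|_1)^3$. Integration against $|F|$ proves the lemma. $\square$

## Appendix B. Proof of Lemma 4.1

By density, we may assume that $v$ is a finite sum of weight at most $\Gamma$. Suppose that its parameters are covered by $P$ sets of diameter at most $r\le1$. We claim that there is $v'\in\Sigma(CP,\Gamma)$ with
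$$
\|v-v'\|_{H^1}^2\lesssim\Gamma^2r^3/P. \tag{B.1}
$$
Both parts follow by taking $P$ to be a small multiple of $M$. For (a), the sphere $\mathbb S^d$ has such a cover with $r\lesssim P^{-1/d}$. For (b), the set $\Theta_\delta$ lies within distance $O(\delta)$ of $d$ two-dimensional spheres, so $O(\delta^{-2})$ sets of diameter $r=\delta$ cover it.

To prove (B.1), divide the terms of $v$ into at most $3P$ groups, splitting coefficients where necessary. We arrange that each group has coefficients of one sign, parameters in one covering set, and weight at most $\Gamma/P$.

Consider a group $\pm\sum_i\alpha_i\sigma_{\theta_i}$ with $\alpha_i\ge0$, and the polytope
$$
\Big\{\alpha'\ge0:\ \sum_i\alpha_i'\theta_i\theta_i^\top=\sum_i\alpha_i\theta_i\theta_i^\top\Big\}.
$$
Taking traces shows that $\sum_i\alpha_i'=\sum_i\alpha_i$ on this polytope, so it is compact. Each vertex has at most $\binom{d+2}2$ nonzero entries. Since $\alpha$ is a convex combination of vertices, there is a random vertex $\alpha'$ with mean $\alpha$.

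Put $\xi=\sum_i(\alpha_i'-\alpha_i)\sigma_{\theta_i}$ and $\bar x=(x,1)$. By the moment condition, $\xi$ vanishes wherever all $\theta_i\cdot\bar x$ have the same sign. It is therefore supported in the slab $|\theta_1\cdot\bar x|\le\sqrt{d+1}\,r$. On that slab, $|\xi|+|\nabla\xi|\lesssim\Gamma r/P$.

The slab meets $\Omega$ in volume $O(r)$. Indeed, write $\theta_1=(w,b)$. The bound is clear if $|w|_2\ge1/(4\sqrt d)$. Otherwise $|\theta_1\cdot\bar x|\ge1/2$ on $\Omega$, and the intersection is empty unless $r\gtrsim1$. Hence $\|\xi\|_{H^1}^2\lesssim\Gamma^2r^3/P^2$.

Choose the vertices independently for the different groups, and let $v'$ be the resulting sum. It has $O(P)$ terms and weight at most $\Gamma$. The errors $\xi$ are independent with mean zero, so $\mathbb E\|v-v'\|_{H^1}^2\lesssim\Gamma^2r^3/P$. Some realization satisfies (B.1). $\square$
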